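\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\br}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\ZCal}{\mathcal{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Relaxed Wasserstein Duality by Replacing One Sample at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed Wasserstein (RW) distances are optimal transport costs with a Bregman cost function. Their use in generative modeling rests on a dual representation, which Guo, Hong, Lin and Yang deduced from the Kantorovich duality theorem. In this paper, we prove that representation without any duality theorem, by writing down the test function: it is the expected cost of matching two random samples when one point is held fixed. A telescoping sum shows that this function works, and the only tools are uniform continuity, Fubini's theorem and the variance of a binomial variable. The same matchings give a short proof that RW distances are continuous and almost everywhere differentiable in the parameters of a generator. A one-dimensional example shows that the gradient formula accompanying the original result is false as stated, and we prove a corrected one.
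\end{abstract}

\section{Introduction}\label{sec:intro}
Wasserstein Generative Adversarial Networks (WGANs)~\cite{Arjovsky} are trained by expressing a transport cost as a supremum over test functions. Guo, Hong, Lin and Yang~\cite{GHLY} carried this approach over to Bregman cost functions, and called the resulting transport costs \textit{Relaxed Wasserstein} (RW) distances; see~\cite{GHY, KRW} for related theory. Their main theorem~\cite[Theorem~3.1]{GHLY} represents an RW distance as a supremum over a class of functions lying between two explicit classes. A second theorem~\cite[Theorem~3.2]{GHLY} describes the dependence of the distance on the parameters of a generator.

The difficulty in the main theorem is to find a test function that separates two distributions by as much as their transport cost. The proof in~\cite{GHLY} takes a pair of potentials from the Kantorovich duality theorem and applies a $c$-transform. One may instead apply the Kantorovich-Rubinstein theorem to a metric that dominates the cost. In both cases the work is done inside the quoted theorem. Its standard proofs use the Hahn-Banach and Riesz theorems~\cite{Edwards}, Fenchel-Rockafellar duality~\cite{Villani-Topics}, or a weak limit of optimal matchings followed by cyclical monotonicity and a construction of potentials along chains~\cite[Theorem~5.10]{Villani}.

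In this paper, we construct the test function directly. We make three contributions.

First, we give a self-contained proof of the dual representation under the original assumptions. It needs no separation theorem, linear programming duality, compactness of measures, cyclical monotonicity or $c$-transform. Second, we obtain continuity and almost everywhere differentiability from the same lemma, without the gluing argument of~\cite{GHLY} or the reduction to the Wasserstein-2 distance in~\cite{GHY}. Finally, we show that the remaining assertion of~\cite[Theorem~3.2]{GHLY}, a gradient formula, fails for the Kullback-Leibler (KL) cost, and we replace it by a valid one. Houdard et al.~\cite{Houdard} found a different obstruction to such formulas, namely potentials that are not differentiable.

Our two ingredients are known. One is the convergence of expected matching costs, which is familiar from minibatch optimal transport~\cite{Fatras, Boite} and which we prove in full. The other is Lindeberg's device of replacing independent variables one at a time~\cite{Lindeberg}, known in cryptography as the hybrid argument. We are not aware of an earlier proof of transport duality that combines them.

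\textbf{Organization.} Section~\ref{sec:prelim} recalls RW distances and defines the matching costs. Section~\ref{sec:result} contains the theorems and their proofs. Section~\ref{sec:examples} gives three examples that mark the limits of the statements, and Section~\ref{sec:conclusion} concludes.

\textbf{Notations.} The set $\XCal \subset \br^d$ is compact, with diameter $D_\XCal$ in the Euclidean norm $\|\cdot\|$. We write $\PCal(\XCal)$ for the Borel probability distributions on $\XCal$; all their moments are finite. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$, and $\int f \, d(\mu-\nu)$ means $\int f \, d\mu - \int f \, d\nu$. The symbols $\bX$ and $\bY$ stand for $(X_1,\ldots,X_n)$ and $(Y_1,\ldots,Y_n)$, and $S_n$ is the set of permutations of $\{1,\ldots,n\}$.

\section{Relaxed Wasserstein distances and matchings}\label{sec:prelim}
Fix a strictly convex and continuously differentiable function $\phi$. Its Bregman cost function and the associated RW distance are
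\begin{equation*}
B_\phi(x,y) = \phi(x)-\phi(y)-\langle\nabla\phi(y), x-y\rangle, \qquad
RW_\phi(\mu,\nu) = \inf_{\pi \in \Pi(\mu,\nu)} \int_{\XCal\times\XCal} B_\phi \, d\pi.
\end{equation*}
The two classes of test functions in~\cite{GHLY} are
\begin{align*}
\FCal_l(\XCal) &= \{f : |f(x)-f(x')| \leq B_\phi(x,x') \text{ for all } x,x' \in \XCal\}, \\
\FCal_u(\XCal) &= \{f : |f(x)-f(x')| \leq \rho(x,x') \text{ for all } x,x' \in \XCal\},
\end{align*}
where $\rho(x,x') = \sup_{y \in \XCal} |B_\phi(x,y)-B_\phi(x',y)|$.

\begin{remark}\label{Remark:basic}
The cost $B_\phi$ is nonnegative, uniformly continuous and zero on the diagonal. Hence $RW_\phi(\nu,\nu)=0$, and every function in $\FCal_u(\XCal)$ is continuous. Taking $y=x'$ gives $\rho \geq B_\phi$, so $\FCal_l(\XCal) \subseteq \FCal_u(\XCal)$.
\end{remark}

The matching cost of two lists of $n$ points, and its expectation per point, are defined by
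\begin{equation}\label{def:matching}
M(x_1,\ldots,x_n;\, y_1,\ldots,y_n) = \min_{\sigma \in S_n} \sum_{i=1}^n B_\phi(x_i, y_{\sigma(i)}), \qquad
m_n(\mu,\nu) = \frac{1}{n}\EE[M(\bX;\bY)],
\end{equation}
where $X_1,\ldots,X_n \sim \mu$ and $Y_1,\ldots,Y_n \sim \nu$ are all independent.

\begin{remark}\label{Remark:one-point}
Changing one point $x_i$ from $x$ to $x'$ changes each sum in Eq.~\eqref{def:matching} by at most $\rho(x,x')$, and so changes their minimum by at most $\rho(x,x')$. Thus $M$, viewed as a function of any single $x_i$, belongs to $\FCal_u(\XCal)$.
\end{remark}

\section{Main Results}\label{sec:result}
We begin with the dual representation, which is~\cite[Theorem~3.1]{GHLY}.

\begin{theorem}\label{Theorem:duality}
Let $\mu,\nu \in \PCal(\XCal)$. There is a class $\hat{\FCal}(\XCal)$ with $\FCal_l(\XCal) \subseteq \hat{\FCal}(\XCal) \subseteq \FCal_u(\XCal)$ such that
\begin{equation}\label{Eq:duality}
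RW_\phi(\mu,\nu) = \sup_{f \in \hat{\FCal}(\XCal)} \int f \, d(\mu-\nu).
\end{equation}
\end{theorem}

The proof uses one lemma, a law of large numbers for matchings.

\begin{lemma}\label{Lemma:matching}
For all $\mu,\nu \in \PCal(\XCal)$, we have $m_n(\mu,\nu) \rightarrow RW_\phi(\mu,\nu)$ as $n \rightarrow \infty$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the lexicographically first permutation attaining $M(\bX;\bY)$. The average over $i$ of the laws of $(X_i, Y_{\sigma(i)})$ is a coupling of $\mu$ and $\nu$, because $\sigma$ uses each $Y_j$ exactly once. Its cost is $m_n(\mu,\nu)$, so $m_n(\mu,\nu) \geq RW_\phi(\mu,\nu)$.

Conversely, fix $\pi \in \Pi(\mu,\nu)$ and $\varepsilon>0$. Partition $\XCal$ into finitely many Borel cells, say $k$, so that $B_\phi(x,\cdot)$ varies by at most $\varepsilon$ on each cell for every $x$. Draw $n$ independent pairs $(X_i,Y_i') \sim \pi$, independently of $\bY$. The numbers $N_j$ and $N_j'$ of points $Y_i$ and $Y_i'$ in the $j$th cell have the same binomial law, with standard deviation at most $\sqrt{n}/2$, so $\EE|N_j-N_j'| \leq \sqrt{n}$. Pairing points within cells as long as possible gives a permutation $\tau$ such that $Y_{\tau(i)}$ lies in the cell of $Y_i'$ for all but at most $\sum_j |N_j-N_j'|$ indices $i$. Using $\tau$ in Eq.~\eqref{def:matching}, we get
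\begin{equation*}
m_n(\mu,\nu) \leq \int B_\phi \, d\pi + \varepsilon + \frac{k \max B_\phi}{\sqrt{n}}.
\end{equation*}
Let $n \rightarrow \infty$, then let $\varepsilon \rightarrow 0$ and take the infimum over $\pi$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{Theorem:duality}.} Let $X_i \sim \mu$ and $Y_i, Y_i' \sim \nu$, for $1 \leq i \leq n$, be all independent. We define
\begin{equation}\label{def:test}
f_n(x) = \frac{1}{n}\sum_{i=1}^n \EE\big[M(X_1,\ldots,X_{i-1},\, x,\, Y_{i+1}',\ldots,Y_n';\, \bY)\big].
\end{equation}
By Remark~\ref{Remark:one-point}, this is an average of functions in $\FCal_u(\XCal)$, so $f_n \in \FCal_u(\XCal)$.

For $0 \leq i \leq n$, put $s_i = \EE[M(X_1,\ldots,X_i,Y_{i+1}',\ldots,Y_n';\bY)]$. By Fubini's theorem, the $i$th expectation in Eq.~\eqref{def:test} has integral $s_i$ against $\mu$ and integral $s_{i-1}$ against $\nu$. The sum therefore telescopes, and Lemma~\ref{Lemma:matching} together with $RW_\phi(\nu,\nu)=0$ gives
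\begin{equation}\label{Eq:telescope}
\int f_n \, d(\mu-\nu) = \frac{s_n-s_0}{n} = m_n(\mu,\nu)-m_n(\nu,\nu) \longrightarrow RW_\phi(\mu,\nu).
\end{equation}

Now take $\hat{\FCal}(\XCal) = \{f \in \FCal_u(\XCal) : \int f \, d(\mu-\nu) \leq RW_\phi(\mu,\nu)\}$. This class contains every $f \in \FCal_l(\XCal)$, since
\begin{equation*}
\int f \, d(\mu-\nu) = \int (f(x)-f(y)) \, d\pi(x,y) \leq \int B_\phi \, d\pi \quad \text{for all } \pi \in \Pi(\mu,\nu).
\end{equation*}
If $RW_\phi(\mu,\nu)=0$, then $f=0$ gives Eq.~\eqref{Eq:duality}. Otherwise, let $0<t<1$. By Eq.~\eqref{Eq:telescope}, $tf_n \in \hat{\FCal}(\XCal)$ for all large $n$, and the supremum in Eq.~\eqref{Eq:duality} is at least $t\,RW_\phi(\mu,\nu)$. Letting $t \rightarrow 1$ finishes the proof. \qed

\begin{remark}
Only the properties of the cost listed in Remark~\ref{Remark:basic} were used. The proof thus applies to every continuous nonnegative cost that vanishes on the diagonal of a compact metric space. When the cost is the metric itself, $\rho$ equals that metric and the two classes coincide. The argument above is then a complete proof of the Kantorovich-Rubinstein theorem on compact spaces.
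\end{remark}

We turn to generative models. Let $Z$ have distribution $\mu_Z$ on a measurable space $\ZCal$, let $\theta$ range over an open subset of $\br^p$, and let $g_\theta : \ZCal \rightarrow \XCal$ be measurable. We denote the law of $g_\theta(Z)$ by $\mu_\theta$, fix $\mu_r \in \PCal(\XCal)$, and write $R(\theta) = RW_\phi(\mu_r,\mu_\theta)$. The local Lipschitz condition on the generator is that every $\theta$ has a neighborhood $U_\theta$ such that
\begin{equation}\label{Eq:Lipschitz}
\|g_{\theta'}(z)-g_\theta(z)\| \leq L(\theta,z)\|\theta'-\theta\| \quad \text{for all } \theta' \in U_\theta,\ z \in \ZCal, \qquad \EE[L(\theta,Z)]<\infty.
\end{equation}
The neighborhood does not depend on $z$. This is used implicitly when expectations are taken in~\cite{GHLY}, it is explicit in~\cite{Houdard}, and it cannot be dropped (Section~\ref{sec:examples}). Parts (i) and (ii) below are the first two assertions of~\cite[Theorem~3.2]{GHLY}, and part (iii) corrects the third.

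\begin{theorem}\label{Theorem:computation}
\begin{enumerate}[(i)]
\item If $g_\theta(z)$ is continuous in $\theta$ for every $z$, then $R$ is \textbf{continuous}.
\item If $\nabla\phi$ is locally Lipschitz and Eq.~\eqref{Eq:Lipschitz} holds, then $R$ is \textbf{differentiable} almost everywhere.
\item Under the assumptions of (ii), the following holds for almost every $\theta$. If $(X,Z)$ is any coupling of $\mu_r$ and $\mu_Z$ with $\EE[B_\phi(X,g_\theta(Z))] = R(\theta)$, then
\begin{equation}\label{Eq:gradient}
\nabla R(\theta) = \EE[\nabla_\theta B_\phi(X, g_\theta(Z))].
\end{equation}
\end{enumerate}
\end{theorem}

We use the Rademacher-Stepanov theorem~\cite[Theorem~3.1.9]{Federer}: a map $F$ from an open subset of $\br^p$ to $\br^q$ is differentiable almost everywhere if $\|F(\theta')-F(\theta)\| = O(\|\theta'-\theta\|)$ as $\theta' \rightarrow \theta$, for every $\theta$.

\medskip
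\noindent\textbf{Proof of Theorem~\ref{Theorem:computation}.} For $x,y,y' \in \XCal$ and $\Delta = \nabla\phi(y')-\nabla\phi(y)$, we have
\begin{equation}\label{Eq:three-point}
\langle\Delta, y-x\rangle \leq B_\phi(x,y')-B_\phi(x,y) \leq \langle\Delta, y'-x\rangle.
\end{equation}
Indeed, expanding the definition shows that the two gaps equal $B_\phi(y,y')$ and $B_\phi(y',y)$; this is the usual three-point identity. In particular, $|B_\phi(x,y')-B_\phi(x,y)| \leq D_\XCal\|\Delta\|$.

\medskip
\noindent\textbf{Proving (i) and (ii):} Put $G_\theta = \nabla\phi \circ g_\theta$. Compute $m_n(\mu_r,\mu_\theta)$ and $m_n(\mu_r,\mu_{\theta'})$ with the same $\bX$ and the same latent samples $Z_1,\ldots,Z_n$. For every permutation, the two sums in Eq.~\eqref{def:matching} differ by at most $D_\XCal\sum_i \|G_{\theta'}(Z_i)-G_\theta(Z_i)\|$. So do their minima, and Lemma~\ref{Lemma:matching} gives
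\begin{equation}\label{Eq:stability}
|R(\theta')-R(\theta)| \leq D_\XCal\,\EE\|G_{\theta'}(Z)-G_\theta(Z)\|.
\end{equation}
Part (i) follows by bounded convergence. In part (ii), $\nabla\phi$ is $K$-Lipschitz on the compact set $\XCal$ for some $K$. For $\theta' \in U_\theta$, the right-hand side of Eq.~\eqref{Eq:stability} is then at most $KD_\XCal\EE[L(\theta,Z)]\|\theta'-\theta\|$, and the Rademacher-Stepanov theorem applies.

\medskip
\noindent\textbf{Proving (iii):} For each $z$, the same theorem shows that $\theta \mapsto G_\theta(z)$ is differentiable almost everywhere. The set of pairs $(\theta,z)$ where this derivative exists is measurable, as $G$ is continuous in $\theta$ and measurable in $z$. By Fubini's theorem, for almost every $\theta$ the derivative exists for $\mu_Z$-almost every $z$. Fix such a $\theta$ at which $R$ is also differentiable.

For these $z$ and for every $x$, Eq.~\eqref{Eq:three-point} shows that $\theta' \mapsto B_\phi(x,g_{\theta'}(z))$ is differentiable at $\theta$, with gradient $(\partial_\theta G_\theta(z))^\top(g_\theta(z)-x)$. Its difference quotients at $\theta$ are bounded on $U_\theta$ by $KD_\XCal L(\theta,z)$. By dominated convergence, $Q(\theta') = \EE[B_\phi(X,g_{\theta'}(Z))]$ is differentiable at $\theta$, and its gradient is the right-hand side of Eq.~\eqref{Eq:gradient}. We conclude by the standard envelope argument: $Q \geq R$ with equality at $\theta$, so $\nabla Q(\theta) = \nabla R(\theta)$. \qed

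\begin{remark}
A pair $(X,Z)$ as in (iii) always exists. Take an optimal coupling of $\mu_r$ and $\mu_\theta$, which exists for a continuous cost on a compact space~\cite[Theorem~4.1]{Villani}, and draw $X$ from its conditional law given that the second coordinate is $g_\theta(Z)$.
\end{remark}

\begin{remark}
A formula with a test function can be recovered from Eq.~\eqref{Eq:gradient}. Suppose that $u(x)-f(y) \leq B_\phi(x,y)$ for all $x,y$, with equality almost surely at $(X,g_\theta(Z))$, and that $\theta' \mapsto f(g_{\theta'}(Z))$ is almost surely differentiable at $\theta$. Then $B_\phi(X,g_{\theta'}(Z))+f(g_{\theta'}(Z))$ is almost surely minimal at $\theta'=\theta$, so $\nabla R(\theta) = -\EE[\nabla_\theta f(g_\theta(Z))]$. However, such an $f$ need not belong to $\FCal_u(\XCal)$.
\end{remark}

\section{Examples}\label{sec:examples}
In this section, we show by three one-dimensional examples why the theorems take the form above.

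\medskip
\noindent\textbf{The class $\hat{\FCal}(\XCal)$ must depend on $(\mu,\nu)$.} The notation, which we keep from~\cite{GHLY}, does not display this dependence. If a single class satisfied Eq.~\eqref{Eq:duality} for all pairs, then $RW_\phi$ would obey the triangle inequality. For $\phi(x)=x^2$ on $[0,1]$, however, $RW_\phi(\delta_0,\delta_1)=1$, while $RW_\phi(\delta_0,\delta_{1/2})+RW_\phi(\delta_{1/2},\delta_1)=1/2$.

\medskip
\noindent\textbf{The original gradient formula fails.} The third assertion of~\cite[Theorem~3.2]{GHLY} is that $\nabla R(\theta) = -\EE[\nabla_\theta f(g_\theta(Z))]$ for some $f \in \hat{\FCal}(\XCal) \subseteq \FCal_u(\XCal)$. Take the KL cost, $\phi(x)=x\log x$, on $\XCal=[1/4,1]$. Let $\mu_r=\delta_1$ and $g_\theta \equiv \theta$ for $1/4<\theta<1/3$. All the assumptions hold, and
\begin{equation*}
R(\theta) = \theta-1-\log\theta, \qquad |R'(\theta)| = 1/\theta-1 > 2.
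\end{equation*}
On the other hand, $|\partial_x B_\phi(x,y)| = |\log(x/y)| \leq \log 4$, so every $f \in \FCal_u(\XCal)$ is Lipschitz with constant $\log 4<2$. The formula thus fails for every such $\theta$ and $f$. The envelope argument in~\cite{GHLY} treats $\hat{\FCal}(\XCal)$ as fixed, whereas it varies with $\mu_\theta$.

\medskip
\noindent\textbf{The neighborhood in Eq.~\eqref{Eq:Lipschitz} must not depend on $z$.} Take $\phi(x)=x^2$ on $[0,1]$ and $\mu_r=\delta_0$, and let $Z=k$ with probability $1/(k(k+1))$ for $k \geq 1$. Let $C \subset [0,1]$ be a Cantor set of positive measure, obtained by repeatedly removing open middle intervals. Let $\theta \mapsto g_\theta(k) \in [0,1]$ be smooth, compactly supported in the intervals removed at step $k$, and equal to $1$ at their midpoints. Each $\theta$ lies in at most one of these supports, so Eq.~\eqref{Eq:Lipschitz} holds if the neighborhood may depend on $k$. Yet $R=0$ on $C$, and every point of $C$ is within $2^{-k}$ of a point where $R = 1/(k(k+1))$. Hence $R$ is differentiable at no point of $C$.

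\section{Conclusion}\label{sec:conclusion}
The dual representation of RW distances follows from a law of large numbers for matchings and one telescoping sum, with the explicit test functions of Eq.~\eqref{def:test}. The same law of large numbers gives the regularity of RW distances in the generator. Since these test functions are expectations of minibatch matching costs, they can be estimated by sampling; we leave open whether this is useful in training.

\end{document}
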